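# When Invalid Instruments Cannot Agree

Claude

*Autonomous unpublished manuscript*

## Abstract

Modal estimators such as ModeIV tolerate invalid instruments as long as too many of them do not agree on a wrong answer. Without a valid majority, this has been an assumption about unknown direct effects. We show that it can instead follow from the first stage, which is observable. If the first stage has a certain cross-curvature, two valid instruments of unknown identity identify a heterogeneous causal effect. This holds however many candidates are invalid, and however they shift the outcome or modify the effect. Where the curvature vanishes, identification fails locally. The rank of the curvature determines the exact worst-case rate of ModeIV in every $L^q$ norm. A single global vote preserves the accuracy of the base learners, and a least-squares estimator attains the minimax rate of an oracle that knows the valid set. We also show that $d+1$ valid instruments generically suffice for $d$ treatments, and we find the exact threshold for discrete instruments.

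## 1 Introduction

Instrumental variables (IVs) reveal the effect of a treatment despite hidden confounding, provided that they reach the outcome only through the treatment. An analyst who cannot tell which of $k$ candidates qualify can let them vote. ModeIV (Hartford et al., 2020) fits one nonlinear IV model per candidate and reports the tightest cluster of $V$ predictions. It is consistent under *modal validity*: at least $V$ candidates are valid, and no $V$ candidates agree on a wrong value.

In a linear model, the second requirement fails when direct effects are proportional to instrument strengths, so only a valid majority protects against every direct effect. The model behind ModeIV gives invalid instruments much more freedom. They may act nonlinearly, interact, and change the treatment effect itself. This paper asks: *can invalid instruments always be made to agree?*

They cannot. Suppose $z_1,z_2$ are valid and the mean treatment is $z_1+z_2+z_3+z_4+z_1z_3$. The bias of an invalid instrument is its direct effect divided by its strength, so the biases of $z_3$ and $z_4$ have the form $g_3/(1+z_1)$ and $g_4$. Now raise $z_1$ and lower $z_2$ so that the mean treatment stays fixed. Because these two instruments are valid, $g_3$ and $g_4$ do not move. The strength of $z_3$ does move. The two biases can therefore stay equal only if both are zero.

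We develop this observation in four directions.

1. We characterize the first stages for which modal validity is automatic (Theorem 1).
2. We find the worst-case error of ModeIV (Theorem 2). At full curvature rank, two valid instruments preserve the base learners' rate in absolute error, and three are needed for squared error.
3. We show that voting once, on whole functions, needs only two in every norm, and that ignorance of the valid set costs nothing in the minimax rate (Theorems 3 and 4).
4. We give sharp counts of valid instruments for vector treatments and for discrete instruments (Theorems 5 and 6).

No result requires the biases to be separated from zero or from each other. Proofs are in the appendix.

## 2 Background on Instrumental Variables

Let $t$ be the treatment and $y$ the outcome. We condition on observed covariates and omit them from the notation. Except in Section 5.3, the candidates $z$ have a density on $K=[0,1]^k$ that is bounded above and away from zero. Put
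$$\pi(z)=E[t\mid z],\qquad m(z)=E[y\mid z],\qquad \pi_j=\partial_j\pi .$$
We assume that $\pi$ is $C^2$ near $K$ and that every candidate is relevant, with signs chosen so that $\pi_j>0$.

The only consequence of validity that we use is the following. If the candidates in $S\subseteq\{1,\dots,k\}$ are valid, then
$$m(z)=F\big(\pi(z),z_{-S}\big) \tag{1}$$
for a response function $F(p,z_{-S})$. We assume that $F$ is $C^1$ and otherwise leave it unrestricted. The target is the conditional effect
$$\beta(z)=\partial_pF\big(\pi(z),z_{-S}\big).$$
Under the usual regularity conditions, three familiar models have this form.

- **(A) Nonlinear response.** Here $y=f(t,z_{-S})+\epsilon$ with $E[\epsilon\mid z]=0$, as in Hartford et al., and $t=\pi(z)+v$ with $v$ independent of $z$. Then $\beta(z)=E[\partial_tf(t,z_{-S})\mid z]$.
- **(B) Conditionally linear response.** Here $y=a(z_{-S})+b(z_{-S})t+\epsilon$ with $E[\epsilon\mid z]=0$ and any treatment distribution. Then $\beta=b$.
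- **(C) Selection on gains.** Here $t=1\{v\le\pi(z)\}$ with $v$ uniform given $z$. The potential outcomes $y_0,y_1$ have conditional means given $(v,z)$ that do not depend on $z_S$. Then $\beta(z)=E[y_1-y_0\mid v=\pi(z),z_{-S}]$ is the marginal treatment effect of Heckman and Vytlacil (2005).

A learner that takes $z_j$ as its instrument and the other candidates as covariates fits (1) with $S=\{j\}$. The effect it estimates is the local Wald ratio
$$\beta_j(z)=\partial_jm(z)/\pi_j(z).$$
For valid $j$ we have $\beta_j=\beta$. These ratios are the votes.

Throughout, a *$V$-set* is a set of $V$ candidates, $k$ is fixed, and $\|\cdot\|_q$ is the Lebesgue $L^q(K)$ norm.

## 3 Related work

**Voting among instruments.** The majority rule (Kang et al., 2016) and the plurality rule (Hartwig et al., 2017; Guo et al., 2018) were carried to nonlinear models by Hartford et al. (2020) and Li and Guo (2020). Guo (2023) and Burman et al. (2026) develop inference with a version of plurality as an assumption. For $d$ treatments in a linear model, Mei et al. (2026) show that $d+1$ valid instruments suffice for *almost every* vector of direct effects. Their guarantee for *every* vector requires more than $(k+d-1)/2$. We obtain $d+1$ for every direct effect, with the genericity condition moved to the first stage.

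**Heterogeneous effects.** Deaner (2026) shows that plurality voting on linear IV coefficients can fail under heterogeneity, even with a valid majority. Apfel et al. (2022) compare instrument values with equal propensity scores and assume plurality within each group. We also hold the first stage fixed, but we derive plurality from it.

**Nonlinear first stages.** The idea of varying an instrument's strength while its direct effect stays fixed underlies MRGxE (Spiller et al., 2019). Guo et al. (2022), Bruneel-Zupanc and Beyhum (2024), Zhang et al. (2025) and Chen and Cui (2026) use first-stage nonlinearity together with restrictions on the form of the violations or the roles of the variables. The closest work is Sun et al. (2023), who also assume that $V$ unknown candidates are valid, for any $V\ge1$. For independent binary candidates, they identify a constant effect from first-stage interactions of order at least $k-V+1$. Their model excludes effect modification by the candidates. Ours allows it in any form, and pairwise interactions can suffice.

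**Separability and rigidity.** Detecting separability through ratios of partial derivatives goes back to Leontief (1947). Vanishing of our curvature is a form of the implicit separability studied in demand theory (Blackorby et al., 1978). Our proof for discrete instruments borrows the spanning-tree argument of rigidity theory (Tay, 1984; Whiteley, 1988).

## 4 ModeIV with two valid instruments

### 4.1 Cross-curvature

Let $N_S(z)$ be the space of vectors supported on $S$ and orthogonal to $\nabla\pi(z)$. These are the ways to move the instruments in $S$ without moving the mean treatment. For disjoint $V$-sets $S$ and $T$, the *cross-curvature* is the bilinear form
$$(a,b)\mapsto a^\top\nabla^2\pi(z)\,b\qquad\text{on }N_S(z)\times N_T(z).$$
Write $\rho_{S,T}(z)\in\{0,\dots,V-1\}$ for its rank. For $S=\{1,2\}$ and $T=\{3,4\}$, the rank is one exactly when
$$\pi_2\pi_4\pi_{13}-\pi_2\pi_3\pi_{14}-\pi_1\pi_4\pi_{23}+\pi_1\pi_3\pi_{24}\neq0 .$$
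The outcome plays no part in this definition.

**Theorem 1.** *Let $V\ge2$.*

*(a) Suppose $\rho_{S,T}\ge1$ almost everywhere for all disjoint $V$-sets $S,T$, and at least $V$ candidates are valid. Then for every $F$ and almost every $z$, any $V$ candidates whose votes agree at $z$ agree on $\beta(z)$. Hence $\beta$ and the set $\{j:\beta_j\equiv\beta\}$ are identified.*

*(b) Suppose $\rho_{S,T}=0$ near an interior point $z^0$, for some disjoint $V$-sets $S,T$. Then on a box around $z^0$ there are two models with the same $m$, one with $S$ valid and one with $T$ valid, whose effects differ at every point.*

For real-analytic $\pi$, exactly one of the two hypotheses holds. When $0<\pi<1$, the models in (b) can be chosen to give the same distribution of all the data.

### 4.2 The worst case for ModeIV

Applied to conditional effects, ModeIV takes estimates $\hat\beta_1,\dots,\hat\beta_k$. At each $z$ it finds a shortest closed interval containing $V$ of them and returns the average $\hat\beta_{\rm mode}(z)$ of the estimates in that interval.

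Theorem 1 confines false agreements to a null set, but estimation error thickens this set. If the errors have size $\varepsilon$, a group with bias $b$ can appear to agree on a fraction of about $(\varepsilon/b)^r$ of the test points, where $r$ is the curvature rank. Larger biases thus mislead the vote less often, and the two effects cancel in $L^r$.

**Theorem 2.** *Let $2\le V\le k/2$, and let $r$ be the minimum of $\rho_{S,T}(z)$ over $z\in K$ and disjoint $V$-sets. Suppose at least $V$ candidates are valid and $|\hat\beta_j-\beta_j|\le\varepsilon$ on $K$ for all $j$.*

*(a) If $r\ge1$, then $\|\hat\beta_{\rm mode}-\beta\|_r\le C\varepsilon$, where $C$ depends only on $\pi$, $k$ and $V$.*

*(b) Suppose some pair has $\rho_{S,T}=r$ on an open subset of $K$. Then for $1\le q\le\infty$ and $0<\varepsilon\le1$,*
$$\sup\|\hat\beta_{\rm mode}-\beta\|_q\asymp\varepsilon^{\min(1,\,r/q)} .$$
*The supremum is over all such estimates and all models with at least $V$ valid candidates and $\max_j\|\beta_j-\beta\|_\infty\le1$.*

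The constant in (a) does not depend on $F$. At full rank, the worst-case mean squared error has order $\varepsilon$ for $V=2$ and order $\varepsilon^2$ for $V\ge3$. The worst-case uniform error does not tend to zero.

### 4.3 Voting once

The loss in Theorem 2 comes from holding a separate vote at each test point. The following procedure avoids it.

1. Fit $\hat\beta_1,\dots,\hat\beta_k$ with any IV learner.
2. Choose the $V$-set $\hat T$ that minimizes $\max_{i,j\in T}\|\hat\beta_i-\hat\beta_j\|_q$.
3. Return $\hat\beta_{\rm glob}=V^{-1}\sum_{j\in\hat T}\hat\beta_j$.

For $V=2$ this averages the closest pair of fitted functions. It works because a group's disagreement bounds its bias.

**Theorem 3.** *Let $K_0$ be a compact box in the interior of $K$ on which $\rho_{S,T}\ge1$ for all disjoint $V$-sets, and let $1\le q\le\infty$. There is a constant $C$, independent of $F$, such that whenever at least $V$ candidates are valid,*
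$$\|\beta_l-\beta\|_{L^q(K_0)}\le C\max_{j\in T}\|\beta_j-\beta_l\|_q \tag{2}$$
*for every $V$-set $T$ and every $l\in T$. Consequently,*
$$\|\hat\beta_{\rm glob}-\beta\|_{L^q(K_0)}\le(4C+1)\max_j\|\hat\beta_j-\beta_j\|_q .$$

Each base learner solves a $k$-dimensional problem. An oracle that knows $S$ and $\pi$ faces only $\kappa=k-V+1$ dimensions. Hartford et al. raise the question of closing the efficiency gap to an oracle. At the level of rates, it can be closed.

Fix an integer $s\ge2$ and a bound $M\ge2$. Let $\mathcal F$ consist of the functions $[0,1]^\kappa\to[0,1]$ whose derivatives up to order $s$ are continuous and bounded by $M$. Let $\Pi$ consist of the functions $K\to[0,1]$ whose derivatives up to order $\lceil sk/\kappa\rceil$ are continuous and bounded by $M$, and whose first partial derivatives are at least $1/M$.

**Theorem 4.** *Fix $\pi\in\Pi$ satisfying the hypothesis of Theorem 3 on a box $K_0$ of positive volume. Observe $n$ independent copies of $(z,t,y)$ with $t,y\in[0,1]$. There is an estimator, given neither $S$ nor $\pi$, such that*
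$$\sup E\|\hat\beta-\beta\|^2_{L^2(K_0)}\le Cn^{-2(s-1)/(2s+\kappa)} .$$
*The supremum is over distributions with first stage $\pi$ that satisfy (1) for some $V$-set $S$ and some $F\in\mathcal F$. No estimator has a better rate, even if it is given $S$ and $\pi$.*

Although the identifying condition involves second derivatives, this is Stone's (1982) rate for a first derivative.

## 5 Examples and extensions

### 5.1 Additive and interacting first stages

If $\pi=h(\sum_ja_j(z_j))$, every cross-curvature vanishes. This covers linear, logit and probit first stages without interactions. By Theorem 1(b), no $V\le k/2$ then guarantees local identification.

Arbitrarily small pairwise interactions can change this. For all sufficiently small $\gamma\neq0$, the first stage
$$\pi(z)=\sum_jz_j+\gamma\sum_{i<j}\frac{z_iz_j}{i+j} \tag{3}$$
has $\rho_{S,T}=V-1$ throughout $K$, for every $V$ and every pair (Appendix A.6). Full rank survives rescaling and small $C^2$ perturbations.

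### 5.2 Several treatments

Let $\pi$ take values in $\mathbb R^d$ with $d<k$. Keep (1) and put $\beta=\nabla_pF$. This covers $d$ treatments in models (A) and (B). It also covers an additive-error outcome model in which the treatment distribution depends on $z$ through $d$ parameters, as in a mixture density network. In that case $\beta$ is the effect of changing those parameters.

**Theorem 5.** *Let $\pi=\pi^0+P$, where $\pi^0$ is any smooth map and $P$ is a polynomial map of degree at most $d+1$. For Lebesgue-almost every $P$ there is an open set $O\subset K$ of full measure with the following property. For compact $K_0\subset O$ and $1\le q\le\infty$, there is a constant $C$ such that any two models, each with $d+1$ valid instruments, satisfy*
$$\|\beta-\beta'\|_{L^q(K_0)}\le C\|\nabla m-\nabla m'\|_q .$$
*In particular, $\beta$ is identified. With only $d$ valid instruments, identification fails on a box around every point of $O$.*

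### 5.3 Discrete instruments

Genetic instruments take few values. Let $z$ have full support on $\{1,\dots,L\}^k$ and let $t\in\{1,\dots,J\}$, with $L,J\ge2$. Suppose $y=f(t,z_{-S})+\epsilon$ with $E[\epsilon\mid z]=0$ and $f$ unrestricted. The first stage is now the table of probabilities $P(t\mid z)$.

**Theorem 6.** *Let $1\le V\le k$. If*
$$L^V\ge J\big(2-L^{-\min(V,\,k-V)}\big), \tag{4}$$
*then for almost every first stage, every $f$ with at least $V$ valid instruments is identified. If (4) fails, then for every first stage there are two observationally equivalent models with $V$ valid instruments and different treatment effects.*

An oracle needs $L^V\ge J$. Ignorance of the valid set therefore costs at most one more valid instrument. For a binary treatment and binary or three-level instruments, with $k\ge2$, the threshold is exactly two.

## 6 Discussion and Limitations

These results trade an assumption about direct effects for a relevance condition on interactions. Like other relevance conditions, it can hold weakly. Our constants depend on the first stage and deteriorate as it approaches additivity. The simulations of Hartford et al. have first stages that are linear in the instruments, and their advice to rely on a majority remains appropriate there.

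The vote must be taken conditionally on all candidates, before any averaging. Unrestricted effect modification makes this expensive when $k$ is large, and Theorem 4 shows that the oracle faces the same dimension. The estimator in that theorem is not computationally practical, and its guarantee assumes that the first stage is smoother than the response.

Finally, (1) requires the valid instruments to act through a common index. It need not hold when different instruments move unrelated groups of compliers. Theorems 3–5 also bound the error only on interior sets, since the valid instruments have little room to move near the corners of $K$.

## Broader Impact

A condition that involves only instruments and treatments can be examined before outcomes are seen. It does not establish that any candidate is valid, and a flexible first-stage fit may show curvature that is only noise. Both points need attention before these results inform a decision.

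## References

- R. Adams and J. Fournier (2003). *Sobolev Spaces*, 2nd ed. Academic Press.
- N. Apfel, H. Farbmacher, R. Groh, M. Huber and H. Langen (2022). Detecting grouped local average treatment effects and selecting true instruments. arXiv:2207.04481.
- C. Blackorby, D. Primont and R. Russell (1978). *Duality, Separability, and Functional Structure*. North-Holland.
- C. Bruneel-Zupanc and J. Beyhum (2024). Identification with possibly invalid IVs. arXiv:2401.03990.
- A. Burman, A. Datta and E. Ogburn (2026). Selection-free inference for mode-based estimators under the plurality rule. arXiv:2612.04838.
- S. Chen and Y. Cui (2026). Estimating average treatment effects with projected instrumental variables. arXiv:2611.00705.
- B. Deaner (2026). On instrument selection under heterogeneity. arXiv:2612.14104.
- Z. Guo (2023). Causal inference with invalid instruments: post-selection problems and a solution using searching and sampling. *JRSS B* 85.
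- Z. Guo, H. Kang, T. Cai and D. Small (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. *JRSS B* 80.
- Z. Guo, M. Zheng and P. Bühlmann (2022). Robustness against weak or invalid instruments: exploring nonlinear treatment models with machine learning. arXiv:2203.12808.
- J. Hartford, V. Veitch, D. Sridhar and K. Leyton-Brown (2020). Valid causal inference with (some) invalid instruments. arXiv:2006.11386.
- F. Hartwig, G. Davey Smith and J. Bowden (2017). Robust inference in summary data Mendelian randomization via the zero modal pleiotropy assumption. *Int. J. Epidemiol.* 46.
- J. Heckman and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. *Econometrica* 73.
- H. Kang, A. Zhang, T. Cai and D. Small (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *JASA* 111.
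- W. Leontief (1947). Introduction to a theory of the internal structure of functional relationships. *Econometrica* 15.
- S. Li and Z. Guo (2020). Causal inference for nonlinear outcome models with possibly invalid instrumental variables. arXiv:2010.09922.
- Z. Mei, Q. Fan and Z. Guo (2026). Identification and robust inference for multiple treatments with possibly invalid instruments. arXiv:2607.21481.
- C. Nash-Williams (1961). Edge-disjoint spanning trees of finite graphs. *J. London Math. Soc.* 36.
- W. Spiller, D. Slichter, J. Bowden and G. Davey Smith (2019). Detecting and correcting for bias in Mendelian randomization analyses using gene-by-environment interactions. *Int. J. Epidemiol.* 48.
- C. Stone (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
- B. Sun, Z. Liu and E. Tchetgen Tchetgen (2023). Semiparametric efficient G-estimation with invalid instrumental variables. *Biometrika* 110.
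- T.-S. Tay (1984). Rigidity of multi-graphs I: linking rigid bodies in $n$-space. *J. Combin. Theory B* 36.
- A. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- W. Tutte (1961). On the problem of decomposing a graph into $n$ connected factors. *J. London Math. Soc.* 36.
- A. van der Vaart and J. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
- W. Whiteley (1988). The union of matroids and the rigidity of frameworks. *SIAM J. Discrete Math.* 1.
- D. Zhang, M. Yao, Z. Liu and B. Sun (2025). MR-MAGIC: robust causal inference using many weak genetic interactions. arXiv:2504.13565.

## A Appendix

Positive constants $c,C$ may change from line to line. When at least $V$ candidates are valid, $S$ denotes $V$ of them, so (1) holds for $S$. Estimates and tie-breaking rules are measurable.

### A.1 Two lemmas

Let $T$ be a $V$-set disjoint from $S$, and fix $l\in T$. For $j\in T$ put
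$$\xi=(\pi,z_{-S}),\qquad g_j=\partial F/\partial z_j,\qquad \theta_j=\pi_j/\pi_l .$$
Differentiating (1) gives
$$\beta_j-\beta=\frac{g_j(\xi)}{\pi_j},\qquad \pi_j(\beta_j-\beta_l)=g_j(\xi)-g_l(\xi)\,\theta_j . \tag{5}$$

**Lemma 1.** *Suppose $\rho_{S,T}(z^0)\ge r\ge0$. There are a set $R\subseteq T\setminus\{l\}$ of size $r$, a linear map $\eta$, and arbitrarily small neighborhoods $U$ of $z^0$ such that $(\xi,\theta_R,\eta)$ is a bi-Lipschitz $C^1$ diffeomorphism from $U$ onto a bounded open box $A\times B\times D$. If $\rho_{S,T}=r$ on $U$, then $\theta$ is a Lipschitz function of $(\xi,\theta_R)$ on $U$.*

*Proof.* The map $\xi$ is a submersion with $\ker d\xi=N_S$. The vectors $b_j=e_j-\theta_je_l$, for $j\in T\setminus\{l\}$, form a basis of $N_T$. The quotient rule gives
$$d\theta_j(a)=a^\top\nabla^2\pi\,b_j/\pi_l .$$
So $d\theta$ has rank $\rho_{S,T}$ on $N_S$. Choose $r$ components that are independent on $N_S(z^0)$, and complete them with linear forms $\eta$ to a basis of its dual. The inverse function theorem gives the coordinates.

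If the rank is exactly $r$ on $U$, then each $d\theta_j$ lies in the span of $d\xi$ and $d\theta_R$. Hence $\theta$ does not depend on $\eta$. ∎

These coordinates depend only on $\pi$, not on $F$.

**Lemma 2.** *Fix an interior point $z^0$ and $i\in S$. For $\xi$ near $\xi(z^0)$, let $\tilde z(\xi)$ be the point near $z^0$ with that value of $\xi$ and with $\tilde z_{S\setminus i}=z^0_{S\setminus i}$. There is a response $F$ with all $|\beta_j-\beta|\le1$ on $K$ such that, whenever $\xi(z)$ is near $\xi(z^0)$,*
$$|\beta_l-\beta|\ge c,\qquad \beta_j-\beta=(\beta_l-\beta)\,\frac{\theta_j(\tilde z)}{\theta_j(z)}\quad(j\in T), \tag{6}$$
*where $\tilde z=\tilde z(\xi(z))$.*

*Proof.* Since $\pi_i>0$, the implicit function theorem shows that $\tilde z$ exists and is $C^2$. Set $F(\xi)=a\tilde z_i(\xi)$ near $\xi(z^0)$ and extend it with a smooth cutoff. Take $a>0$ small enough that all biases are at most one. Implicit differentiation gives $g_j=-a\pi_j(\tilde z)/\pi_i(\tilde z)$ near $\xi(z^0)$. Substituting in (5) gives (6). ∎

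### A.2 Proof of Theorem 1

(a) A set $T$ that meets $S$ can agree only on $\beta$. Let $T$ be disjoint from $S$. Cover the set $\{\rho_{S,T}\ge1\}$ by countably many neighborhoods from Lemma 1 with $r=1$, and consider one with $R=\{j\}$.

By (5), agreement on a wrong value implies $g_l(\xi)\ne0$ and $\theta_j=g_j(\xi)/g_l(\xi)$. For each $(\xi,\eta)$ this allows at most one value of the coordinate $\theta_j$. By Fubini's theorem, such points form a null set. There are finitely many sets $T$, so the first claim follows.

If a second model with a valid $V$-set $T$ produces the same $m$, its effect equals $\beta_j$ for all $j\in T$. It therefore equals $\beta$ almost everywhere, and everywhere by continuity.

(b) Take $F$ from Lemma 2. By Lemma 1 with $r=0$, we have $\theta(\tilde z)=\theta(z)$ near $z^0$. So (6) gives $\beta_j=\beta_l\ne\beta$ for all $j\in T$. Thus $\nabla_Tm=\beta_l\nabla_T\pi$, and $dm$ vanishes on $N_T$.

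Exchange $S$ and $T$ in Lemma 1. In the resulting coordinates $(\pi,z_{-T},\eta')$, the function $m$ does not depend on $\eta'$. Hence $m=F'(\pi,z_{-T})$ on a box around $z^0$, and the effect in this second model is $\beta_l$. ∎

*Matching the whole distribution.* Suppose $0<\pi<1$ on $K$. Choose a smooth $\chi(p)$ with $\chi(0)=0$ and $\chi=1$ on $\pi(K)$. In model (C), let $y_0=0$ and let $y_1$ be Bernoulli given $(v,z)$, with mean $\tfrac12+a\,\partial_p(\chi F)(v,z_{-S})$ for small $a>0$. Given $z$, the pair $(t,y)$ equals $(0,0)$ with probability $1-\pi$, equals $(1,1)$ with probability $\pi/2+am$, and otherwise equals $(1,0)$. The same construction with $(F',T)$ gives the same distribution. The two effects are $\tfrac12+a\beta$ and $\tfrac12+a\beta_l$.

### A.3 Proof of Theorem 2

(a) The estimates from $S$ lie in an interval of length $2\varepsilon$, so the selected interval is no longer than that. Let $T$ be $V$ candidates whose estimates it contains. Then $|\beta_i-\beta_j|\le4\varepsilon$ and $|\hat\beta_{\rm mode}-\beta_j|\le3\varepsilon$ for $i,j\in T$. If $T$ meets $S$, the error is at most $3\varepsilon$. Therefore
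$$|\hat\beta_{\rm mode}-\beta|\le3\varepsilon+\sum_{T\cap S=\emptyset}1_{E_T}\,|\beta_{l(T)}-\beta|,$$
where $l(T)$ is a fixed member of $T$ and $E_T=\{z\in K:\max_{i,j\in T}|\beta_i-\beta_j|\le4\varepsilon\}$.

Fix $T$ and cover $K$ by finitely many neighborhoods $U$ from Lemma 1. On $E_T\cap U$, (5) gives $|g_j(\xi)-g_l(\xi)\theta_j|\le C\varepsilon$ for $j\in R$. For fixed $(\xi,\eta)$ with $g_l(\xi)\ne0$, this confines $\theta_R$ to a cube of volume $(2C\varepsilon/|g_l(\xi)|)^r$. Since $|\beta_l-\beta|\le C|g_l(\xi)|$,
$$\int_{E_T\cap U}|\beta_l-\beta|^r\,dz\le C\int_{(A\times D)\cap\{g_l\neq0\}}|g_l|^r\Big(\frac{\varepsilon}{|g_l|}\Big)^r d\xi\,d\eta\le C\varepsilon^r .$$
Summing over $U$ and $T$ proves (a).

(b) *Upper bound.* For $q\le r$, use (a) and Jensen's inequality. For $q>r$, note that the error is at most $1+\varepsilon\le2$. This settles the cases $r=0$ and $q=\infty$. In the remaining cases the $q$th power of the error integrates to at most $2^{q-r}C\varepsilon^r$.

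*Lower bound.* Taking $F=0$ and all $\hat\beta_j=\varepsilon$ gives error $\varepsilon$. It remains to produce error of order $\varepsilon^{r/q}$.

Take $U\subset K$ from Lemma 1 inside the open set where the rank is $r$, and take $F$ from Lemma 2. Let $A'\subset A$ be a box on which (6) holds and $\tilde z(\xi)\in U$. For $z\in U$ with $\xi\in A'$, Lemma 1 and (6) give
$$|\beta_j-\beta_l|\le C|\theta_R(z)-\theta_R(\tilde z(\xi))|\qquad(j\in T).$$
Let $E$ be the set of these $z$ at which the right side is at most $\varepsilon$. For each $(\xi,\eta)$, its section is the intersection of $B$ with a ball of radius $\varepsilon/C$ centered in $B$. Hence $E$ has volume at least $c\varepsilon^r$.

Off $E$, use exact estimates. On $E$, set $\hat\beta_j=\beta_l$ for $j\in T$, and for $j\notin T$ round $\beta_j$ down to the lattice $\varepsilon(\mathbb Z+j/k)$. These lattices are disjoint. So every interval of length zero that contains $V\ge2$ estimates contains one from $T$, and ModeIV returns $\beta_l$ on $E$. By (6), its $L^q$ error is at least $c\varepsilon^{r/q}$. ∎

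### A.4 Proof of Theorem 3

If $T$ meets $S$, take $j\in S\cap T$ in (2). Otherwise, cover $K_0$ by finitely many neighborhoods $U\subset K$ from Lemma 1 with $r=1$, and consider one with $R=\{j\}$. For any reals $a,b$,
$$\int_B|a-b\theta|\,d\theta\ge|b|\,|B|^2/4 .$$
By Hölder's inequality, $\|a-b\theta\|_{L^q(B)}\ge c|b|$. Apply this with $a=g_j(\xi)$ and $b=g_l(\xi)$, and take the $L^q$ norm over $(\xi,\eta)$. With (5), this gives
$$\|\beta_l-\beta\|_{L^q(U)}\le C\|g_l(\xi)\|_{L^q(U)}\le C\|\beta_j-\beta_l\|_{L^q(U)} .$$
Summing over the cover proves (2).

Let $\varepsilon=\max_j\|\hat\beta_j-\beta_j\|_q$. The estimates from $S$ have diameter at most $2\varepsilon$, so those from $\hat T$ do too. The functions $\beta_j$ with $j\in\hat T$ then have diameter at most $4\varepsilon$. By (2), each $\hat\beta_l$ with $l\in\hat T$ is within $(4C+1)\varepsilon$ of $\beta$ in $L^q(K_0)$. So is their average. ∎

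### A.5 Proof of Theorem 4

*Upper bound.* Let $\mathcal G$ be the class of pairs $(\pi',F'(\pi',z_{-T}))$ with $\pi'\in\Pi$, $F'\in\mathcal F$ and $|T|=V$. A ball of $C^a([0,1]^b)$ has uniform $\delta$-entropy $O(\delta^{-b/a})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Members of $\mathcal F$ are $M$-Lipschitz in $p$, and $k/\lceil sk/\kappa\rceil\le\kappa/s$. So $\mathcal G$ contains a uniform $\delta$-net of size $N$ with $\log N\le C\delta^{-\kappa/s}$.

Take $\delta=n^{-s/(2s+\kappa)}$. Let $(\hat\pi,\hat m)$ minimize the empirical squared error for $(t,y)$ over this net. Write $\hat m=\hat F(\hat\pi,z_{-\hat T})$ and set $\hat\beta=\partial_p\hat F(\hat\pi,z_{-\hat T})$.

The excess loss of each member of the net is bounded. Its mean is the member's squared $L^2$ distance from $(\pi,m)$ under the law of $z$, and its second moment is at most eight times its mean. Bernstein's inequality and a union bound therefore give the standard finite-class estimate
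$$E\big(\|\hat\pi-\pi\|_2^2+\|\hat m-m\|_2^2\big)\le C\big(\delta^2+(1+\log N)/n\big)\le C\delta^2 .$$

Both differences are bounded in $C^s(K)$ by the chain rule. On a cube, $\|h\|_{H^1}\le C\|h\|_2^{1-1/s}\|h\|_{H^s}^{1/s}$ (Adams and Fournier, 2003, Theorem 5.2). By Jensen's inequality, the quantity
$$\Delta=\|\nabla(\hat\pi-\pi)\|_2+\|\nabla(\hat m-m)\|_2$$
satisfies $E\Delta^2\le C\delta^{2(s-1)/s}$.

For every $j\in\hat T$ we have $\hat\beta=\partial_j\hat m/\partial_j\hat\pi$. The denominators are at least $1/M$ and the numerators are bounded, so $\|\hat\beta-\beta_j\|_2\le C\Delta$. Applying (2) to $\hat T$ yields $\|\hat\beta-\beta\|_{L^2(K_0)}\le C\Delta$, which is the claimed rate.

*Lower bound.* Fix $S$ and $i\in S$. The map $z\mapsto(\xi,z_{S\setminus i})$ is injective, with Jacobian of absolute value $\pi_i\in[1/M,M]$. Hence $\xi$ has a bounded density. Also, the image under $\xi$ of Lebesgue measure on $K_0$ has density bounded below on some closed cube $A\subset(0,1)^\kappa$.

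Place of order $h^{-\kappa}$ disjoint cubes of side $h$ in $A$, with corners $\xi_\nu$. Take a nonzero smooth $\psi$ with compact support in $(0,1)^\kappa$, and put
$$F_\omega(\xi)=p/2+ah^s\sum_\nu\omega_\nu\,\psi\big((\xi-\xi_\nu)/h\big),\qquad\omega_\nu\in\{0,1\}.$$
For small fixed $a$, we have $F_\omega\in\mathcal F$, $F_\omega(0,\cdot)=0$ and $\partial_pF_\omega\in[1/4,3/4]$.

Use model (C) with $y_0=0$ and $y_1$ Bernoulli with mean $\partial_pF_\omega(v,z_{-S})$. Given $z$, the three possible values of $(t,y)$ have probabilities $1-\pi$, $F_\omega$ and $\pi-F_\omega$. The last two are bounded below on $A$. So samples whose $\omega$ differ in one coordinate have Kullback–Leibler divergence at most $Cnh^{2s+\kappa}$.

Flipping one coordinate changes $\beta$ by at least $ch^{2s-2+\kappa}$ in squared $L^2(K_0)$ norm, and different coordinates act on disjoint sets. Assouad's lemma (Tsybakov, 2009, Section 2.7.2) with $h=n^{-1/(2s+\kappa)}$ bounds the minimax risk below by $ch^{2s-2}$. ∎

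### A.6 The first stage (3) has full rank

As $\gamma\to0$, the spaces $N_S(z)$ and $N_T(z)$ converge uniformly on $K$ to the spaces of vectors with sum zero. It therefore suffices to show that the matrix $(1/(i+j))_{i\in S,j\in T}$ is nondegenerate on these spaces.

Suppose $\sum_{i\in S}a_i=0$ and $a$ annihilates every sum-zero vector on $T$. Then $\sum_ia_i/(x+i)$ takes a common value $\lambda$ at all $x\in T$. Write this function as $P/Q$ with $Q=\prod_{i\in S}(x+i)$ and $\deg P\le V-2$. Then
$$P-\lambda Q=-\lambda\prod_{j\in T}(x-j).$$
Comparing coefficients of $x^{V-1}$ gives $\lambda(\sum_Si+\sum_Tj)=0$. So $\lambda=0$, $P=0$ and $a=0$. ∎

### A.7 Proof of Theorem 5

For a $(d+1)$-set $T$, let $b^T(z)$ be the vector of signed maximal minors of the $d\times(d+1)$ matrix $\partial_T\pi$, extended by zero off $T$. Then $D\pi\,b^T=0$. For distinct $(d+1)$-sets $S,T$, put $G=T\setminus S$, $e=|G|$, $X=b^S\cdot\nabla$, and
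$$W_{S,T}=\det\big[b^T_G,\ Xb^T_G,\ \dots,\ X^{e-1}b^T_G\big].$$
This is a polynomial in the derivatives of $\pi$ of order at most $d+1$. Let $O$ be the set of interior points at which all $W_{S,T}$ and all $d\times d$ minors of $D\pi$ are nonzero.

*Genericity.* We first show that $W_{S,T}$ is not the zero polynomial. Name the variables in $S$ as $u_0,\dots,u_d$, with $u_e,\dots,u_d$ those in $S\cap T$. Name the variables in $G$ as $w_0,\dots,w_{e-1}$. Consider the map with components
$$\pi^{(i)}=u_i+w_i+u_0^iw_0\quad(1\le i<e),\qquad \pi^{(i)}=u_i\quad(e\le i\le d).$$
Here $b^T_G=\pm(1,-u_0,\dots,-u_0^{e-1})$. On $\{w=0\}$ we have $X=\pm\partial/\partial u_0$, which is tangent to that set. So $W_{S,T}=\pm\prod_{i<e}i!\ne0$ there.

For fixed $z$, the derivatives of $\pi^0+P$ up to order $d+1$ are an invertible affine function of the coefficients of $P$. Thus each interior $z$ belongs to $O$ for almost every $P$. By Fubini's theorem, $O$ has full measure for almost every $P$.

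*Stability.* Let $m=F(\pi,z_{-S})$, $m'=F'(\pi,z_{-T})$ and $\Delta=\nabla m-\nabla m'$. Put $\xi=(\pi,z_{-S})$. Let $g_j=\partial F/\partial z_j$ for $j\notin S$ and $g_j=0$ for $j\in S$. The chain rule gives
$$\Delta_T=(\partial_T\pi)^\top(\beta-\beta')+g_T(\xi),\qquad\text{and hence}\qquad b^T\cdot\Delta=b^T_G\cdot g_G(\xi). \tag{7}$$
On compact subsets of $O$, the first identity yields $|\beta-\beta'|\le C(|\Delta|+|g_G(\xi)|)$. This settles the case $S=T$.

For $S\ne T$, use local coordinates $(\xi,\tau)$ with $\tau=z_i$ for some $i\in S$. In these coordinates $X$ is a nonvanishing multiple of $\partial_\tau$. Take a neighborhood $U$ whose closure lies in $O$ and corresponds to a closed coordinate box $A\times B$.

For $\xi\in A$ and a unit vector $a\in\mathbb R^G$, the function $\tau\mapsto a\cdot b^T_G$ cannot vanish identically on $B$. If it did, $a$ would be orthogonal to every column in the definition of $W_{S,T}$. By compactness,
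$$\int_B|a\cdot b^T_G|\,d\tau\ge c$$
uniformly in $\xi$ and $a$. The second identity in (7) and Hölder's inequality now give $\|g_G(\xi)\|_{L^q(U)}\le C\|\Delta\|_{L^q(U)}$. A finite cover of $K_0$ proves the stated inequality. If $m=m'$, then $\beta=\beta'$ on $O$, and on $K$ by continuity.

*Necessity.* Take distinct $d$-sets $S,T$, an index $i\in S\setminus T$, and $m=z_i$. With $T$ valid, the effect is zero. Near any point of $O$, the map $(\pi,z_{-S})$ is a coordinate system, so $m$ also has the form (1) with $S$ valid. That model has $\partial_i\pi\cdot\beta=1$, so its effect is nonzero. ∎

### A.8 Proof of Theorem 6

Consider responses $f,f'$ with valid $V$-sets $S,T$. Let $e=|S\setminus T|$, which can be any integer from $0$ to $\min(V,k-V)$. Fix the candidates outside $S\cup T$. Write $u=z_{S\setminus T}$, $w=z_{T\setminus S}$ and $x=z_{S\cap T}$, and put $N=L^e$ and $\mu=L^{V-e}$.

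The responses become vectors $f_w,f'_u\in\mathbb R^J$, and the first stage becomes a family of probability vectors $p(u,w,x)$. The models have the same $m$ on this slice exactly when
$$p(u,w,x)\cdot(f_w-f'_u)=0\quad\text{for all }u,w,x. \tag{8}$$
These equations are indexed by the edges of the complete bipartite graph $K_{N,N}$ with each edge repeated $\mu$ times. There are $2NJ$ unknowns. The models coincide on the slice exactly when all $2N$ vectors are equal, and such solutions form a space of dimension $J$. So (8) forces coincidence exactly when it has rank $J(2N-1)$. Condition (4) says that
$$\mu N^2\ge J(2N-1) \tag{9}$$
for every admissible $e$.

*Necessity.* If (9) fails for some $e$, then (8) has too few equations, whatever the first stage. Take a solution with $f\ne f'$ and extend it by zero to the other slices. Generate data from $f$ and define $\epsilon'=y-f'(t,z_{-T})$. Then $E[\epsilon'\mid z]=0$, so the models are observationally equivalent. By (8), a nonzero $f_w-f'_u$ is not constant in $t$, so their treatment effects differ.

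*Sufficiency.* A multigraph has $J$ edge-disjoint spanning trees if and only if every partition of its vertices into $h$ parts is crossed by at least $J(h-1)$ edges (Nash-Williams, 1961; Tutte, 1961).

Suppose a partition into $h$ parts is crossed by $H$ edges of the simple graph $K_{N,N}$. By symmetry, a uniformly random spanning tree contains each edge with probability $(2N-1)/N^2$. Every spanning tree has at least $h-1$ crossing edges, so $H(2N-1)/N^2\ge h-1$. With (9), this gives $\mu H\ge J(h-1)$. The multigraph therefore contains $J$ edge-disjoint spanning trees.

Set $p$ equal to the $j$th unit vector on the edges of tree $j$, and choose it arbitrarily on the other edges. Tree $j$ then forces the $j$th coordinates of all $2N$ vectors to agree, so (8) has rank $J(2N-1)$. Some minor of that order is thus a nonzero polynomial on the product of probability simplices, and it vanishes only on a null set. The union of these null sets over the finitely many pairs $S,T$ and slices is null. ∎
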